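# Horizon-Free Estimation of Longitudinal Treatment Effects under Time-Homogeneous Finite-State Covariate Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a balanced A/B test can recover the entire trajectory of a treatment effect, when outcomes lie in $[0,1]$ and are driven by a time-homogeneous Markov covariate with $K$ states. The dynamic regression adjustment of Chihara et al. (2026) is efficient at each time point in their model. However, its largest error over $T$ periods is asymptotically of order $\sqrt{\log T/n}$ even for a two-state chain. We prove that the minimax expected largest error is, up to universal constants,
$$\min\Big\{1,\ \sqrt{\min\{\log T,\ \sqrt{K\log K}\}/n}\Big\}$$
for all $n\ge1$ and $K,T\ge2$, with no mixing assumption. For lazy chains and for sampled continuous-time chains, $\sqrt{K\log K}$ is replaced by $\log K$. The lower bounds hold even if the covariates are observed and the transition kernels are known. The upper bounds are attained by a nonconvex fit that uses only $K$ and the outcome means of each arm.

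## 1. Introduction

A longitudinal experiment produces a curve of treatment effects, from which analysts read the onset, peak and duration of the effect. Such conclusions require the estimate to be accurate at all times simultaneously.

Chihara et al. (2026) estimate this curve by modeling how covariates evolve, and they prove semiparametric efficiency at each fixed time. Their theory does not address simultaneous error. In an A/B test their correction terms telescope, so the fresh noise of every period stays in the estimate, even when the true kernels are supplied. The largest error can therefore grow with the length of the experiment. We ask how much of this error can be removed when the same kernel acts in every period.

For a covariate with $K$ states, all growth in the horizon can be removed. The price is an effective dimension of $\sqrt{K\log K}$, far below the roughly $K^2$ parameters of the kernel. This quantity is asymptotic to the logarithm of Landau's function $g(K)$, the largest order of a permutation of $K$ objects. It appears because cycles of coprime lengths can bring about $g(K)$ different combinations of phases into alignment. Most of our work goes into showing that no chain is harder than this, whatever its transient, metastable or nearly periodic behavior.

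**Contributions.** For bounded outcomes and time-homogeneous $K$-state transitions:

(i) we construct an estimator whose simultaneous error is bounded independently of $T$;

(ii) we prove a matching lower bound for all $n$, $K$ and $T$;

(iii) we obtain the smaller sharp rate for lazy and continuous-time chains;

(iv) we show that one exceptional transition at an unknown time restores the rate $\sqrt{\log T/n}$.

**Outline.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 builds the estimator, Section 5 states the minimax results, and Section 6 describes the hard instances. Section 7 concludes. The proofs are in Appendix B.

## 2. Related Work

**Longitudinal treatment effects.** Kallus and Uehara (2020) derive efficiency bounds with and without the Markov property. Ren et al. (2021) use time homogeneity to obtain nearly horizon-free bounds for policy evaluation. Their evaluation target is one cumulative value, whereas our loss is the maximum error over all periods. For this loss, Hoeffding's inequality gives the baseline $\sqrt{\log T/n}$.

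**Learning Markov chains.** Transition matrices have been studied with mixing assumptions (Wolfer and Kontorovich, 2019) and without them (Han et al., 2021; arXiv:2612.27428). For dense matrices, the mixing-free guarantees scale at least as $K^2$. Our estimator can succeed with far fewer than $K$ units, and it never sees the states.

**Periodicity and exponential sums.** Prime cycles and Landau's function are classical in the theory of unary automata (Chrobak, 1986; Milani and Pighizzini, 2001), and our first hard instance borrows those cycles. Dmitriev and Dynkin (1946) and Karpelevich (1951) locate individual eigenvalues of stochastic matrices. We need a joint statement about all eigenvalues near the unit circle. Lemma 3 is a discrete Markov-type inequality for exponential sums (see Borwein and Erdélyi, 1995), and its proof uses an auxiliary polynomial of the kind introduced by Halász (1983).

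**Multiscale estimation.** Fitting under a maximum of local averages goes back to Nemirovski (1985). Harchaoui et al. (2015) denoise solutions of unknown linear recurrences under independent noise. Our noise may be perfectly correlated over time. Lemma 5 controls it. That lemma is related to oscillation inequalities for stationary averages (Jones et al., 1998), and it borrows from stochastic games the idea that discounted values have bounded variation (Mertens and Neyman, 1981).

We know of no earlier sharp rate for the whole effect trajectory in this model.

## 3. Problem Definition

There are $n$ units and periods $t=0,\dots,T-1$. Each unit has a treatment $W\in\{0,1\}$, covariates $X_t\in\{1,\dots,K\}$ and outcomes $Y_t\in[0,1]$. Only $X_0$ precedes treatment. Throughout, $K,T\ge2$, and $c,C$ denote positive universal constants.

**Assumption 1 (Randomization).** Units are i.i.d. The treatment is Bernoulli$(1/2)$, independent of $X_0$, and fixed over time.

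**Assumption 2 (Time-homogeneous transitions).** Given $W$, $X_0,\dots,X_t$ and $Y_0,\dots,Y_{t-1}$, the law of $(Y_t,X_{t+1})$ depends only on $(W,X_t)$, and not on $t$.

Let $\nu$ be the law of $X_0$, written as a row vector. Let $P_w$ be the transition matrix in arm $w$, and let $m_w(x)=\mathbb E[Y_t\mid X_t=x,W=w]$. The chains may be reducible or periodic.

### 3.1 Parameters of Interest

The mean outcome under treatment $w$ is $\mu_w(t)=\nu P_w^tm_w$, and $\mathrm{ATE}(t)=\mu_1(t)-\mu_0(t)$. Write $\|a\|_\infty=\max_{0\le t<T}|a(t)|$. We study
$$\mathcal R(n,K,T)=\inf_{\widehat{\mathrm{ATE}}}\ \sup\ \mathbb E\,\|\widehat{\mathrm{ATE}}-\mathrm{ATE}\|_\infty .$$
The supremum is over all laws satisfying Assumptions 1 and 2. The infimum is over all functions of the full data, including the covariate paths.

## 4. Estimation Method

### 4.1 Limits of Dynamic Regression Adjustment

Let $n_w$ be the size of arm $w$ and $\bar Y_w(t)$ its mean outcome, set to zero if the arm is empty. Consider the estimator of Chihara et al. with the true nuisance functions, exact integration and empirical assignment proportions. Since treatment is fixed over time, its correction terms telescope to
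$$\bar Y_w(t)-\frac1{n_w}\sum_{i:W_i=w}(P_w^tm_w)(X_{i,0})+\frac1n\sum_{i=1}^n(P_w^tm_w)(X_{i,0}).\tag{1}$$

**Proposition 1 (Growth with the horizon).** *Let $Y_t=X_t$ be independent fair bits in both arms. For every $T$, the effect estimator obtained from (1) satisfies*
$$\liminf_{n\to\infty}\sqrt n\,\mathbb E\|\widehat{\mathrm{ATE}}-\mathrm{ATE}\|_\infty\ge c\sqrt{\log T}.$$

### 4.2 Trajectory-Fitting Estimator

Averaging over neighboring periods removes noise, but it also erases periodic signals. We therefore average along arithmetic progressions. Two lemmas determine which progressions are needed. Call a complex number $z$ *$M$-regular* if
$$|1-z|\le M(1-|z|).$$

**Lemma 2 (Uniform periodicity).** *For every $K\times K$ stochastic matrix $P$, there is a positive integer $L\le g(2K)$ such that all eigenvalues of $P^L$ are $(2\cdot10^6K^{11})$-regular.*

**Lemma 3 (Slow variation).** *Let $(u_k)_{k\ge0}$ satisfy a linear recurrence of order $d\ge2$ whose characteristic roots are all $M$-regular, where $M\ge1$. Then, for every $k\ge1$,*
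$$|u_k-u_{k-1}|\le \frac{CMd^6}{k}\max_{0\le i\le k}|u_i|.$$

The bound in Lemma 3 is relative to the size of the sequence and uses only its past. It can therefore be applied to a small estimation error, up to the last period of the experiment.

Set $G=g(4K)$. Let $R$ be the least power of two above $C_0K^{17}$, where $C_0$ is a sufficiently large universal constant. Partition the nonnegative integers into *blocks* as follows. Each $k<R$ is its own block. For each $s=2^j\ge R$, the interval $[s,2s)$ is cut into $R$ blocks of equal length.

A *window* is a nonempty set of the form
$$\{r+Lk:k\in I\}\cap[0,T),\qquad 0\le r<L\le G,\quad I\text{ a block}.$$
Let $\|a\|_*$ be the largest absolute value of the average of $a$ over a window. Let $\mathcal F_K\subset\mathbb R^T$ be the compact set of curves $t\mapsto\nu P^tm$, where $\nu$ is a probability vector, $P$ is stochastic and $m\in[0,1]^K$.

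**Lemma 4 (Windows detect every difference).** *For all $\mu,\mu'\in\mathcal F_K$, we have $\|\mu-\mu'\|_\infty\le2\|\mu-\mu'\|_*$.*

The number of windows still grows with $T$. The next lemma shows that their averages trace a path of bounded length in $L_2$.

**Lemma 5 (Finite length).** *Fix an arm and integers $0\le r<L$, and extend the process to all times using Assumption 2. Let $A_j$ be one unit's average of $Y_{r+Lk}$ over $k$ in the $j$-th block. Then*
$$\sum_{j\ge1}\|A_{j+1}-A_j\|_{L_2}\le CK^3R^2.$$

### 4.3 Estimation Procedure

**Step 1. Aggregation.** Compute the curves $\bar Y_0$ and $\bar Y_1$.

**Step 2. Fitting.** Choose, measurably,
$$\widehat\mu_w\in\arg\min_{\mu\in\mathcal F_K}\|\bar Y_w-\mu\|_*,\qquad \widehat{\mathrm{ATE}}^{\rm fit}=\widehat\mu_1-\widehat\mu_0.\tag{2}$$

The procedure uses no covariates, so the Markov state may be latent.

## 5. Minimax Risk

Put $\kappa=\min\{\log T,\sqrt{K\log K}\}$.

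**Theorem 6 (Minimax rate).** *Under Assumptions 1 and 2, for all $n\ge1$ and $K,T\ge2$,*
$$c\min\{1,\sqrt{\kappa/n}\}\le\mathcal R(n,K,T)\le C\min\{1,\sqrt{\kappa/n}\}.$$
*The lower bound holds on a family in which only $\nu$ is unknown. The estimator (2) attains the upper bound. Moreover, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\|\widehat{\mathrm{ATE}}^{\rm fit}-\mathrm{ATE}\|_\infty\le r_\alpha:=C\sqrt{\frac{\kappa+\log(1/\alpha)}n}.\tag{3}$$

Thus observing the covariates, and even knowing their transitions, improves the worst-case error by at most a constant factor. The term $\sqrt{K\log K}$ comes from periodicity, as the next theorem shows.

**Theorem 7 (Lazy and continuous-time chains).** *Restrict the model in either of the following ways:*

*(a) every diagonal entry of $P_0$ and $P_1$ is at least $1/2$;*

*(b) each $P_w$ is the exponential of a Markov generator.*

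*Then Theorem 6 holds with $\kappa=\min\{\log T,\log K\}$. The estimator is (2) with $G=1$, fitted over matrices whose eigenvalues are all $K$-regular.*

**Corollary 8 (Retaining pointwise accuracy).** *In the setting of Theorem 6 or 7, clip any estimator, such as that of Chihara et al., to the band $\widehat{\mathrm{ATE}}^{\rm fit}(t)\pm r_\alpha$. With probability at least $1-\alpha$, clipping increases the error at no time $t$, and the largest error is at most $2r_\alpha$.*

This holds because the band contains the true curve on the event (3). Finally, homogeneity cannot be dropped.

**Proposition 9 (One exceptional period).** *Let $K=2$, and allow the treated arm to use a different transition matrix at one unknown time. Then the minimax risk is of order $\min\{1,\sqrt{\log T/n}\}$.*

## 6. Hard Instances

In both examples, the two arms share one known kernel, and control outcomes are zero. The parameter $\varepsilon\in(0,1]$ is chosen in Appendix B.

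### 6.1 Prime Cycles

**Setup.** Let $Q\le T$ be a product of distinct odd primes whose sum is at most $K$. The states are pairs $(p,x)$, with $p$ a prime factor of $Q$ and $x\in\mathbb Z/p\mathbb Z$. Each transition sends $(p,x)$ to $(p,x+1)$. The treated outcome is $(1+\chi_p(x))/2$, where $\chi_p$ is the Legendre symbol. For $J\in\{0,\dots,Q-1\}$, set
$$\nu_J(p,x)=\frac{\log p}{\log Q}\cdot\frac{1+\varepsilon\chi_p(x+J)}p .$$

**Result.** By fact (F3) in Appendix A,
$$\mathrm{ATE}_J(t)=\frac12+\frac\varepsilon2\sum_{p\mid Q}\frac{\log p}{\log Q}\Big(\mathbf 1\{p\mid t-J\}-\frac1p\Big)
=c_0+\frac\varepsilon2\,\frac{\log\gcd(t-J,Q)}{\log Q},\tag{4}$$
where $c_0$ does not depend on $t$ or $J$. The effect peaks at the unknown time $J$. All information about $J$ lies in the $n$ baseline states.

### 6.2 A Slow Clock

**Setup.** Let $q$ be a positive integer with $q2^{2q+5}\le\min\{K,T\}$, and let $h=2^{q+3}$. A state consists of a fixed label $(i,b)\in\{1,\dots,q\}\times\{\pm1\}$ and a position in $\{0,\dots,2^{q+1}h-1\}$. The position starts at zero and stops at its last value. It advances with probability $1/2$ per period in case (a), and at Poisson rate $1/2$ in case (b).

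Cut the positions into $2^q$ segments of length $2h$, indexed by $\tau\in\{\pm1\}^q$. In segment $\tau$, the treated outcome is $(1+b\tau_i)/2$. For $\sigma\in\{\pm1\}^q$, the label has law $(1+\varepsilon b\sigma_i)/(2q)$.

**Result.** Let $d_H$ denote Hamming distance. Then
$$\|\mathrm{ATE}_\sigma-\mathrm{ATE}_{\sigma'}\|_\infty\ge\frac{\varepsilon\,d_H(\sigma,\sigma')}{2q}.\tag{5}$$
To see this, let $\sigma$ index the $l$-th segment and take $t=2(2l-1)h<T$. The unstopped position has mean $(2l-1)h$ and variance at most $2^{q+1}h$. By Chebyshev's inequality, it lies in segment $\sigma$ with probability at least $3/4$.

The position is independent of the label. Given segment $\tau$, the two mean outcomes differ by $\varepsilon\langle\sigma-\sigma',\tau\rangle/(2q)$. This equals $\varepsilon d_H/q$ when $\tau=\sigma$, and is at least $-\varepsilon d_H/q$ otherwise. Averaging gives (5).

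## 7. Conclusion

With bounded outcomes and time-homogeneous $K$-state transitions, the simultaneous error of dynamic regression adjustment can be improved by a factor that is unbounded in the horizon. For long horizons, the best possible worst-case error is of order $\min\{1,(K\log K)^{1/4}/\sqrt n\}$.

**Limitations.** The estimator needs an upper bound on $K$, and we give no efficient algorithm for the nonconvex fit (2). The constants are not optimized, so we claim no gain over short horizons. We do not treat continuous state spaces or treatments that change over time.

## Appendix A. Preliminaries

For functions on the state space, $\|\cdot\|$ is the maximum norm. For matrices it is the induced operator norm, so stochastic matrices have norm one. Besides standard concentration and two-point inequalities, we use four known facts.

**(F1)** (Dmitriev and Dynkin, 1946; see also Kellogg and Stephens, 1978.) Every eigenvalue $z$ of a $K\times K$ stochastic matrix satisfies $|\operatorname{Im}z|\le\cot(\pi/K)(1-\operatorname{Re}z)$. Consequently,
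$$|1-z|\le\tfrac K2(1-\operatorname{Re}z).$$

**(F2)** We have $\log g(K)\sim\sqrt{K\log K}$ (Landau, 1903). By Chebyshev's estimates, for $y\ge3$, the sums over primes satisfy $\sum_{3\le p\le y}\log p\asymp y$ and $\sum_{p\le y}p\le Cy^2/\log y$.

**(F3)** For an odd prime $p$, we have $\sum_x\chi_p(x)=0$ and $\sum_x\chi_p(x)\chi_p(x+u)=p\mathbf 1\{p\mid u\}-1$.

**(F4)** (Fano's inequality; see Duchi and Wainwright, 2013.) Let $J$ be uniform on a finite set. Suppose that the data law under each $J$ has Kullback–Leibler divergence at most $I$ from a common reference law. If a data-dependent set always contains at most a fraction $\beta<1$ of the indices, then it contains $J$ with probability at most $(I+\log2)/\log(1/\beta)$.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

For $t\ge1$, the function $P_w^tm_w$ is constant, so (1) equals $\bar Y_w(t)$. The vector $\sqrt n(\bar Y_1(t)-\bar Y_0(t))_{1\le t<T}$ converges in law to $T-1$ independent standard normals. Their expected largest absolute value is of order $\sqrt{\log T}$. Fatou's lemma gives the claim. ∎

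### B.2 Proof of Lemma 2

Put $\delta=10^{-6}K^{-11}$ and $N=64K^4$. Eigenvalues with $|\lambda|\le1-\delta$ are $(2/\delta)$-regular. Powers of an $M$-regular number are $M$-regular, because
$$|1-z^k|\le|1-z|\sum_{i<k}|z|^i\le M(1-|z|^k).$$
It remains to treat eigenvalues with $|\lambda|>1-\delta$.

**Step 1. Each such eigenvalue is near a root of unity.** Choose $v$ with $Pv=\lambda v$ and $\|v\|=v(x_0)=1$. Put $\omega=\lambda/|\lambda|$. For the chain started at $x_0$,
$$\mathbb E|v(X_t)-\omega^t|^2\le2-2|\lambda|^t\le2t\delta.\tag{6}$$
Hence each of $\omega^0,\dots,\omega^K$ is within $\sqrt{2K\delta}$ of one of the $K$ entries of $v$. Two of them share an entry, so $|\omega^k-1|\le2\sqrt{2K\delta}$ for some $1\le k\le K$. There is thus a root of unity $\zeta_\lambda$, of order $q_\lambda\le K$, with $|\omega-\zeta_\lambda|\le5\sqrt{K\delta}$.

The number $z=\lambda^{q_\lambda}$ is an eigenvalue of a stochastic matrix, and $|1-z|\le K(\delta+5\sqrt{K\delta})\le2/K$. By (F1),
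$$2(1-|z|)\ge1-|z|^2=2(1-\operatorname{Re}z)-|1-z|^2\ge\tfrac2K|1-z|.$$
So $\lambda^{q_\lambda}$ is $K$-regular. We take $L$ to be the least common multiple of the $q_\lambda$, and it remains to bound $L$.

**Step 2. Approximate eigenvectors.** Let $\Xi$ be the set of all powers of all the $\zeta_\lambda$. For $\xi=\zeta_\lambda^j$ with $1\le j\le q_\lambda$, define
$$a_\xi=\frac1N\sum_{t<N}\xi^{-t}P^t(v^j),$$
where $v$ is the eigenvector for $\lambda$ and the power is entrywise. For $t<N$, (6) gives
$$\mathbb E|v(X_t)^j-\xi^t|\le K\big(\sqrt{2N\delta}+5N\sqrt{K\delta}\big)\le6NK^{3/2}\sqrt\delta<\tfrac12 .$$
Hence $1/2\le\|a_\xi\|\le1$. Telescoping gives $\|Pa_\xi-\xi a_\xi\|\le2/N$, and therefore $\|P^ta_\xi-\xi^ta_\xi\|\le2t/N$.

**Step 3. The set $\Xi$ has at most $K$ elements.** Otherwise, $K+1$ of the vectors satisfy a relation $\sum_\xi c_\xi a_\xi=0$, normalized so that $c_\eta=1=\max_\xi|c_\xi|$. Apply $\frac1{N'}\sum_{t<N'}\eta^{-t}P^t$ to this relation, with $N'=4K^3$.

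Distinct roots of unity of order at most $K$ are at least $4/K^2$ apart. For $\xi\ne\eta$, it follows that
$$\Big|\frac1{N'}\sum_{t<N'}(\xi/\eta)^t\Big|\le\frac{K^2}{2N'}.$$
We obtain the contradiction
$$\frac12\le\|a_\eta\|\le K\frac{K^2}{2N'}+(K+1)\frac{N'}N\le\frac14.$$

**Step 4. Size of $L$.** Write $L=\prod_ip_i^{e_i}$ with distinct primes $p_i$. Each $p_i^{e_i}$ divides some $q_\lambda$, so $\Xi$ contains all $p_i^{e_i}$-th roots of unity. These groups meet only at $1$. Thus $\sum_i(p_i^{e_i}-1)\le K$, and so $\sum_ip_i^{e_i}\le2K$. Therefore $L$ is the order of a permutation of $2K$ objects. ∎

### B.3 Proof of Lemma 3

The claim is trivial for $k<8d^3$. Otherwise put $h=\lfloor k/(4d^3)\rfloor\ge k/(8d^3)$. Let $z_1,\dots,z_d$ be the roots, with multiplicity. They lie in the closed unit disc.

**Step 1. Two auxiliary polynomials.** With $\rho=1-1/d$, define
$$H(w)=1-\frac{\sum_{i=1}^{d^2}\rho^{i-1}w^i}{\sum_{i=1}^{d^2}\rho^{i-1}},\qquad
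\varphi(w)=\Big(\frac1h\sum_{i=1}^hw^i\Big)^2=\sum_ic_iw^i .$$
Then $H(1)=0$, and $|1-H(w)|\le|w|$ for $|w|\le1$.

The coefficients of $H$ differ from those of $(1-w)/(1-\rho w)$ by $2\rho^{d^2}\le2/d$ in $\ell_1$. The latter function has modulus at most $2/(1+\rho)\le1+1/d$ on the disc. Hence $|H|\le1+3/d$ there.

Also, $\varphi(1)=1$ and $|\varphi|\le1$ on the disc. Its coefficients satisfy $0\le c_i\le i/h^2$ and $|c_{i+1}-c_i|\le1/h^2$.

**Step 2. An annihilating polynomial.** Put $B(w)=\prod_{j=1}^dH(\varphi(z_jw))$. Its degree is at most $2hd^3\le k/2$, and its $j$-th factor is divisible by $1-z_jw$.

Define a linear functional by $\Phi(w^i)=u_{k-i}$ for $0\le i\le k$. By the recurrence, $\Phi$ vanishes on $w^i\prod_j(1-z_jw)$ whenever $i+d\le k$. Since $k/2+1+d\le k$, it vanishes on $(1-w)B$. Thus $u_k-u_{k-1}=\Phi((1-w)(1-B))$. By Cauchy–Schwarz and Parseval,
$$|u_k-u_{k-1}|\le\sqrt{k+1}\ \|(1-w)(1-B)\|_{\circ}\ \max_{i\le k}|u_i|,\tag{7}$$
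where $\|\cdot\|_\circ$ is the normalized $L_2$ norm on the unit circle.

**Step 3. The norm bound.** Telescoping the product gives $|1-B(w)|\le e^3\sum_j|\varphi(z_jw)|$ on the circle. For an $M$-regular $z$, the coefficient of $w^{i+1}$ in $(1-w)\varphi(zw)$ is
$$(c_{i+1}-c_i)z^{i+1}+c_iz^i(z-1).$$
Its modulus is at most $h^{-2}\{1+Mi|z|^i(1-|z|)\}\le2M/h^2$. At most $2h$ of these coefficients are nonzero. Hence $\|(1-w)(1-B)\|_\circ\le CdMh^{-3/2}$. Substituting into (7) gives the factor $CMd^{11/2}/k$. ∎

### B.4 Proof of Lemma 4

Let $P$ and $P'$ generate $\mu$ and $\mu'$. Apply Lemma 2 to the block-diagonal matrix $P\oplus P'$, which has $2K$ states, to obtain $L\le G$. Suppose that $U=\|\mu-\mu'\|_\infty$ is attained at $r+Lk^*$, with $0\le r<L$. Put $u_k=(\mu-\mu')(r+Lk)$.

By the Cayley–Hamilton theorem, $u$ satisfies a recurrence of order $2K$ whose roots are the eigenvalues of $(P\oplus P')^L$. For $C_0$ large enough, Lemma 3 gives
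$$|u_k-u_{k-1}|\le\frac{RU}{2k}\qquad\text{whenever }k\ge1\text{ and }r+Lk<T.$$
The block containing $k^*$ is either a singleton, or has length $s/R$ and lies in $[s,2s)$. In both cases $|u_k-u_{k^*}|\le U/2$ throughout the corresponding window. The average over that window therefore has absolute value at least $U/2$. ∎

### B.5 Proof of Lemma 5

In this proof, $P$, $\nu$ and $m$ refer to the subsampled chain $Z_k=X_{r+Lk}$.

**Step 1. Only a few time scales are active.** For $x>0$, put
$$\Pi_x=x\{xI+I-P\}^{-1}=\sum_{k\ge0}\frac{x}{(1+x)^{k+1}}P^k,\qquad D_x=\Pi_x-\Pi_x^2 .$$
The matrices $\Pi_x$ are stochastic and commute with each other. Let $a_j=\|D_{2^{-j}}\|\le2$ for $j\in\mathbb Z$.

Each entry of $\Pi_x$ is a rational function of $x$ of degree at most $K$, with values in $[0,1]$. It is constant or takes each value at most $K$ times, so its total variation is at most $K$. The identity $D_x=(\Pi_{2x}-\Pi_x)(I+\Pi_x)$ then gives $\sum_ja_j\le2K^3$. Call $j$ *active* if $a_j>1/20$. There are at most $40K^3$ active indices.

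**Step 2. Geometric decay at other scales.** Direct substitution gives
$$D_{2x}(I+\Pi_x)^2=2D_x=D_{x/2}(2I-\Pi_x)^2 .$$
Moreover, $(I+\Pi_x)(2I-\Pi_x)=2I+D_x$ and $(I+\Pi_x)^2+(2I-\Pi_x)^2=5I-2D_x$. Therefore
$$(D_{2x}+D_{x/2})(2I+D_x)^2=10D_x-4D_x^2 .$$
If $j$ is inactive, taking norms yields
$$a_{j-1}+a_{j+1}\ge\frac{10a_j-4a_j^2}{(2+a_j)^2}\ge\frac94a_j .$$

From any inactive $j$ with $a_j>0$, we can thus move to a neighbor whose value is at least $9a_j/8$. The values are bounded by $2$, so repeated moves reach an active index $i$, and $a_j\le2(8/9)^{|i-j|}$. Summing over the possible endpoints $i$ gives
$$\sum_j\sqrt{a_j}\le CK^3.\tag{8}$$

**Step 3. Sums of powers at one scale.** Fix $s=2^j\ge R$, and write $\Pi=\Pi_{1/s}$, $D=D_{1/s}$ and $a=a_j$. From $(I-P)\Pi=(I-\Pi)/s$ we obtain
$$(I-P)\Pi^2=D/s,\qquad I-\Pi^2=\{I+s(I-P)\}D(I+\Pi).$$
Let $J\subset[0,4s)$ be an interval of integers. The first identity gives $\|P^k\Pi^2-\Pi^2\|\le4a$ for $k\in J$. The second gives, by telescoping, $\|\sum_{k\in J}P^k(I-\Pi^2)\|\le2a(|J|+2s)$. Together,
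$$\Big\|\sum_{k\in J}P^k-|J|\,\Pi^2\Big\|\le28sa.\tag{9}$$

**Step 4. Second moments.** For $J=\{k_0,\dots,k_1\}\subset[0,4s)$, put $S_J=\sum_{k\in J}m(Z_k)$. Let $F=m\cdot\Pi^2m$, with entrywise product, and let $\gamma=\nu\Pi^2F\in[0,1]$. The Markov property and two applications of (9) give
$$\begin{aligned}
\mathbb ES_J^2&=2\sum_{k\in J}\nu P^k\Big[m\cdot\sum_{i=0}^{k_1-k}P^im\Big]+O(s)\\
&=2\sum_{l\in J}\sum_{k=k_0}^{l}\nu P^kF+O(s^2a+s)\\
&=\gamma|J|^2+O(s^2a+s),
\end{aligned}$$
with universal implied constants. For adjacent intervals $J,J'\subset[0,4s)$, apply this formula to $J$, $J'$ and $J\cup J'$. It yields $\mathbb ES_JS_{J'}=\gamma|J||J'|+O(s^2a+s)$.

Now let $J$ be a block in $[s,2s)$ and let $J'$ be the next block. Both have length at least $s/R$. The terms in $\gamma$ cancel, so
$$\mathbb E\Big(\frac{S_J}{|J|}-\frac{S_{J'}}{|J'|}\Big)^2\le CR^2(a+1/s).$$

The residuals $Y_t-m(X_t)$ are uncorrelated by Assumption 2, so their average over either block has second moment at most $R/s$. The two outcome averages therefore differ by at most $CR(\sqrt{a_j}+2^{-j/2})$ in $L_2$. Sum over the $R$ blocks at each scale and apply (8). The first $R$ singleton blocks add at most $R$. ∎

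### B.6 Proof of Theorem 6

**Step 1. Reduction to window averages.** By Lemma 4 and the definition of the fit,
$$\|\widehat\mu_w-\mu_w\|_\infty\le2\|\widehat\mu_w-\mu_w\|_*\le4\|\bar Y_w-\mu_w\|_* .$$

**Step 2. A maximal inequality.** Condition on the assignments, with $n_w\ge1$. List one unit's window averages $A_1,A_2,\dots$, going through the blocks in order for each pair $(L,r)$. Each pair has at most one truncated block, and any two averages differ by at most one. By Lemma 5, the list has total $L_2$ length at most
$$\Lambda=G^2(CK^3R^2+2).$$

Let $\ell_j$ be the cumulative length up to $A_j$, and group the indices by the value of $\lfloor\Lambda\ell_j\rfloor$. This gives at most $\Lambda^2+1$ groups of consecutive indices. Their internal lengths $b_i$ satisfy $b_i\le1/\Lambda$ and $\sum_ib_i\le\Lambda$.

Let $e_j$ be the sample mean of $A_j$ in arm $w$, minus its expectation. By Hoeffding's inequality, the expected maximum of $|e_j|$ over the first indices of the groups is at most $C\sqrt{\log\Lambda/n_w}$.

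Let $V_i$ be the sum of $|e_{j+1}-e_j|$ within group $i$. Minkowski's inequality gives $\|V_i\|_{L_2}\le b_i/\sqrt{n_w}$. Hence
$$\mathbb E\max_iV_i\le\Big(\sum_ib_i^2/n_w\Big)^{1/2}\le n_w^{-1/2}.$$
Thus $\mathbb E\|\bar Y_w-\mu_w\|_*\le C\sqrt{\log\Lambda/n_w}$, and (F2) gives $\log\Lambda\le C\sqrt{K\log K}$.

Since $\|\cdot\|_*\le\|\cdot\|_\infty$, Hoeffding's inequality also gives the bound $C\sqrt{\log T/n_w}$. The smaller of the two bounds is at most $C\sqrt{\kappa/n_w}$.

**Step 3. Upper bounds.** Both arms have at least $n/4$ units, except with probability $2e^{-n/8}$. The error never exceeds $2$. These facts and Steps 1 and 2 prove the bound in expectation.

Changing one unit in arm $w$ changes $\|\bar Y_w-\mu_w\|_*$ by at most $1/n_w$. The bounded-differences inequality then gives (3) when $n\ge8\log(4/\alpha)$. For smaller $n$, (3) is trivial once $C$ is large enough.

**Step 4. Lower bound for bounded $\kappa$.** Take two absorbing states, with treated outcomes $0$ and $1$, and zero control outcomes. The effect is then a Bernoulli mean, observed through $n$ draws. Le Cam's two-point bound gives risk at least $c/\sqrt n$. This suffices when $\kappa$ is below any fixed constant. Here and below, unused states are absorbing and have no initial mass.

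**Step 5. Lower bound for large $\kappa$.** Let $Q$ be the product of the odd primes up to $c_1\kappa$. By (F2), for $c_1$ small and $\kappa$ large, these primes sum to at most $K$, and
$$Q\le T,\qquad\log Q\ge\max\{c\kappa,\ 48\log2\}.$$
Use the family in Section 6.1, with $J$ uniform and $\varepsilon^2=\min\{1,\log Q/(48n)\}$. Take $\varepsilon=0$ as the reference law. Only the initial distribution changes, and its $\chi^2$-divergence from the reference is at most $\varepsilon^2$. The full data therefore have Kullback–Leibler divergence at most $n\varepsilon^2$.

Given any estimator, let $\widehat J$ maximize the estimated curve over $0\le t<Q$. If the largest error is at most $\varepsilon/16$, then (4) implies
$$\gcd(\widehat J-J,Q)\ge Q^{3/4}.$$
The number $Q$ is odd and squarefree, so it has at most $Q^{\log2/\log3}\le Q^{2/3}$ divisors. Each divisor of size at least $Q^{3/4}$ has at most $Q^{1/4}$ multiples modulo $Q$. For a given $\widehat J$, at most $Q^{11/12}$ values of $J$ therefore satisfy the last display.

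By (F4), the error is at most $\varepsilon/16$ with probability at most
$$\frac{12(n\varepsilon^2+\log2)}{\log Q}\le\frac12 .$$
The risk is thus at least $\varepsilon/32\ge c\min\{1,\sqrt{\kappa/n}\}$. ∎

### B.7 Proof of Theorem 7

**Step 1. Eigenvalues.** In case (a), $2P-I$ is stochastic, so every eigenvalue satisfies $|\lambda|^2\le\operatorname{Re}\lambda$. By (F1),
$$|1-\lambda|\le\tfrac K2(1-|\lambda|^2)\le K(1-|\lambda|).$$
In case (b), write $P=e^A$. Applying (F1) to $I+\eta A$ for small $\eta>0$ shows that each eigenvalue $-z$ of $A$ has $|z|\le\frac K2\operatorname{Re}z$. Hence
$$|1-e^{-z}|\le|z|\int_0^1e^{-u\operatorname{Re}z}\,du\le\tfrac K2(1-|e^{-z}|).$$
In both cases, all eigenvalues are $K$-regular.

**Step 2. Upper bound.** The restricted fitting class is compact and contains the true curves. Within this class, the proof of Lemma 4 applies with $L=1$. With $G=1$ we have $\log\Lambda\le C\log K$. Steps 1–3 of Appendix B.6 now give the upper bounds.

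**Step 3. Lower bound.** If $\min\{K,T\}$ is bounded, use Step 4 of Appendix B.6. Its identity kernel belongs to both classes.

Otherwise, take the largest $q$ allowed in Section 6.2, so that $q\ge12$ and $q\asymp\min\{\log K,\log T\}$. Let $\sigma$ be uniform and put $\varepsilon^2=\min\{1,q/(16n)\}$. As before, the divergence from the law with $\varepsilon=0$ is at most $n\varepsilon^2$.

Let $\widehat\sigma$ index the curve nearest to the estimate in $\|\cdot\|_\infty$. If the error is at most $\varepsilon/32$, then (5) gives $d_H(\widehat\sigma,\sigma)\le q/8$. By Hoeffding's inequality, a Hamming ball of that radius contains at most a fraction $e^{-q/4}$ of the cube. By (F4), this event has probability at most $4(n\varepsilon^2+\log2)/q\le1/2$. The risk is therefore at least $\varepsilon/64$. ∎

### B.8 Proof of Proposition 9

The difference in means attains the upper bound by Hoeffding's inequality. For bounded $T$, the lower bound is Step 4 of Appendix B.6.

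For large $T$, start from the fair bits of Proposition 1. At one uniform time $J\in\{1,\dots,T-1\}$, give the treated arm's bit the mean $(1+\varepsilon)/2$, where $\varepsilon^2=\min\{1,\log(T-1)/(4n)\}$. The divergence from the fair-bit law is at most $n\varepsilon^2$.

Here $\mathrm{ATE}(t)=\frac\varepsilon2\mathbf 1\{t=J\}$, so an error below $\varepsilon/4$ identifies $J$. By (F4), this happens with probability at most $1/2$. The risk is therefore at least $\varepsilon/8$. ∎
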